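\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\la}{\leftarrow}
\newcommand{\ol}[1]{\mathbf{#1}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\TS}{\mathit{TSize}}

\title{The Parallel Time of Input-Consuming Derivations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast moded logic programs run when their selectable atoms are
resolved in parallel. We consider \emph{dataflow} programs: they are
deterministic, each variable has one producer, and variables are never
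aliased, but data may flow in circles.

We show that such a program, given a bound on its parallel time, can be
replaced by a simply-moded, quasi recurrent one at a constant-factor loss in
parallel time. In time $O(\log^k n)$ these terminating programs decide
exactly the same languages as parallel pointer machines, also under
polynomial bounds on work and hardware. If atoms must wait for ground inputs,
dataflow programs capture alternating time instead.

Finally, we prove that this waiting has a cost. We give a function on terms
which input-consuming derivations compute in parallel time $O(\log n)$ with
$O(n\log n)$ steps. Every single-producer program which waits for ground
inputs and makes $O(n\log n)$ steps needs time $\Omega(\log^2 n)$ for it.
\end{abstract}

\section{Introduction}

Dynamic scheduling lets a logic program work on a data structure while that
structure is still being built. One of its main uses is parallel execution
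\cite{Nai88}, where it is known as \emph{stream} and-parallelism. The
alternative is \emph{independent} and-parallelism, in which a consumer starts
only after its producers have finished; see \cite{DFG22} for a survey.

A small example shows the difference. In the program \texttt{FLIP}, a
semicolon separates input from output arguments.
\[
\begin{array}{l}
\pr{flip}(\pr{leaf}(X);\ \pr{leaf}(X)).\\
\pr{flip}(\pr{node}(L,R);\ \pr{node}(R',L'))\la \pr{flip}(L;L'),\ \pr{flip}(R;R').
\end{array}
\]
Let $t$ be a complete tree with $k+1$ levels, and take the query
\[
\pr{flip}(t;T_1),\ \pr{flip}(T_1;T_2),\ \ldots,\ \pr{flip}(T_{h-1};T_h).
\]
Suppose that in each round we resolve all selectable atoms. If an atom is
delayed until its input is \emph{ground}, we need $h(k+1)$ rounds. If it is
delayed only until its input is \emph{non-variable}, the $h$ calls form a
pipeline and $h+k$ rounds suffice. The second policy gives the
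\emph{input-consuming} derivations of Smaus \cite{Sma99}.

Termination is harder to establish under the second policy. Bossi, Etalle and
Rossi \cite{BER02} proved it for programs which are \emph{nicely-moded} and
\emph{quasi recurrent}. Their result leaves two questions about the value of
this class.

The first is whether the class is too small. Nicely-moded programs have no
feedback from consumers to producers. In fact, by the left switching lemma of
\cite{BER02}, their successful input-consuming derivations can be rearranged
to run from left to right. One may suspect that the fastest programs have
been excluded.

The second is whether anything is gained over waiting for ground inputs. The
example does not settle this, since two flips cancel and a better program
would be fast under both policies. An answer has to take all programs for a
task into account.

\subsection*{Contributions of this paper}

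We answer both questions for the deterministic \emph{dataflow} programs of
Definition~\ref{def:df}, whose steps take constant time.

First, feedback does not reduce parallel time by more than a constant factor.
A clause-by-clause transformation turns every dataflow program into a
simply-moded (hence nicely-moded) and quasi recurrent one. Given a bound $T$
on the original number of rounds, the new program computes the same answer in
$O(T)$ rounds, with $2^{O(T)}$ steps (Theorem~\ref{thm:elim}).

Secondly, we characterize both policies on decision problems. In
$O(\log^k n)$ rounds, simply-moded quasi recurrent dataflow programs have
exactly the power of parallel pointer machines, and here polynomial work can
be preserved (Theorem~\ref{thm:ppm}). Dataflow programs which wait for ground
inputs have exactly the power of alternating Turing machines
(Theorem~\ref{thm:alt}). In logarithmic time, the first policy thus decides
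all of logarithmic space, and the second decides exactly uniform
$\mathrm{NC}^1$.

Thirdly, we separate the two policies without any complexity assumption, on a
function whose values are terms (Theorem~\ref{thm:sep}). It is computed in
$O(\log n)$ rounds and $O(n\log n)$ steps. A single-producer program which
waits for ground inputs and makes at most $wn\log n$ steps, $w\ge2$, needs
$\Omega(\log^2 n/\log w)$ rounds, even if it guesses its clauses for free.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:elim}
eliminates feedback, and Section~\ref{sec:ppm} deals with pointer machines.
Section~\ref{sec:ground} studies ground inputs, and Section~\ref{sec:sep}
proves the separation. Earlier work is discussed in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

We use the standard notions of logic programming, over finite signatures.
Bold letters denote sequences, $\overline{k}$ is the numeral $\pr{s}^k(0)$,
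and $\TS(t)$ is the number of occurrences of function and constant symbols in
$t$. A \emph{position} in a term is a sequence of argument indices. A term is
\emph{flat} if it is a function symbol, possibly a constant, applied to
variables. Logarithms are binary.

\subsection{Modes and Termination}

An atom with inputs $\ol s$ and outputs $\ol t$ is written $p(\ol s;\ol t)$.
A step which selects it is \emph{input-consuming} if its mgu leaves $\ol s$
unchanged.

\begin{definition}[Single-Producer, Simply-Moded]
A clause
\begin{equation}\label{eq:clause}
p(\ol s;\ol t)\la q_1(\ol u_1;\ol y_1),\ldots,q_m(\ol u_m;\ol y_m)
\end{equation}
is \emph{single-producer} if $\ol y=\ol y_1,\ldots,\ol y_m$ consists of
distinct variables which do not occur in $\ol s$. It is \emph{simply-moded}
if moreover no $\ol u_i$ contains a variable of $\ol y_i,\ldots,\ol y_m$.
A program has these properties if all its clauses do.
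\end{definition}

A body atom is \emph{recursive} if its predicate is mutually recursive with
that of the head. Following \cite{BER02}, a program is
\emph{input-recursive} if the input variables of each recursive body atom
occur in the inputs of the head. It is \emph{quasi recurrent} if there is a
map $|\;|$ from atoms to natural numbers, invariant under renaming and
independent of the outputs, such that $|H|>|B|$ in every instance of a clause
with head $H$ and recursive body atom $B$.

Simply-moded programs and queries are nicely-moded. The termination theorem
of \cite{BER02} therefore shows that, for a simply-moded quasi recurrent
program, all input-consuming derivations of simply-moded queries are finite.

\subsection{Dataflow Programs and Rounds}

\begin{definition}[Dataflow Program]\label{def:df}
A \emph{dataflow program} is a single-producer program in which each
predicate has a set of \emph{controlled} input arguments, and whose clauses
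\eqref{eq:clause} satisfy the following conditions.
\begin{itemize}
\item[(D1)] No variable is repeated in $\ol s$. Its controlled arguments are
flat, and the others are variables. Two clauses for the same predicate have
different function symbols in some controlled argument.
\item[(D2)] Every variable occurs in $\ol s$ or in $\ol y$. The arguments in
$\ol t$ which are variables are distinct members of $\ol y$.
\end{itemize}
An atom is \emph{ready} if its controlled arguments are non-variable.
\end{definition}

Condition (D2) prevents a long chain of variables from being aliased in a
single round. To return an input as an output one calls $\pr{copy}$, defined
by the clauses $\pr{copy}(f(\ol x);f(\ol x))$. An input may be placed under a
function symbol without waiting for it.

For simply-moded dataflow programs and simply-moded queries, the
input-consuming steps are, up to renaming, the steps which select ready atoms
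\cite[Lemma~3.4]{BERS01}. For the other dataflow programs, which we call
\emph{circular}, we allow every ready atom to be selected and omit the occur
check. They may thus build cyclic terms, although their answers must be
finite. This freedom only strengthens our results.

\begin{definition}[Round]
A \emph{round} is a sequence of steps whose selected atoms are all present
and ready at its beginning. A \emph{ground round}, which is defined for every
single-producer program, is a sequence of steps whose selected atoms are all
present and have ground inputs at its beginning.

Let $\ol a,\ol b$ be finite ground terms and $\ol z$ distinct variables. A
predicate $p$ \emph{computes $\ol b$ from $\ol a$ in $T$ (ground) rounds and
$W$ steps} if $p(\ol a;\ol z)$ has a successful derivation with answer
$\ol z=\ol b$ which consists of at most $T$ (ground) rounds and has length at
most $W$.
\end{definition}

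As usual, a step shares the terms that it passes on. The steps of a
successful derivation form its \emph{proof tree}: the children of a step
$\nu$ resolve the body atoms of its clause $c_\nu$. We write $r(\nu)$ for the
round of $\nu$. It increases strictly from parent to child.

\begin{remark}\label{rem:greedy}
(i) A derivation of one atom in $T$ rounds has $2^{O(T)}$ steps.

(ii) In a dataflow program a ready atom stays ready, and its matching clause
never changes. Consider the \emph{greedy} schedule, which selects all ready
atoms in each round. By induction on the rounds, it performs the same steps
as any given successful derivation, each of them no later.
\end{remark}

A dataflow program is \emph{flat} if all arguments of body atoms are
variables and all head outputs are variables or flat terms. Every dataflow
program can be flattened by building terms with unit clauses
$\pr{make}_f(\ol x;f(\ol x))$, which have no controlled arguments. After each
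original round, one more round resolves all the new atoms. So flattening at
most doubles the rounds, and multiplies the steps by a constant.

For a flat program we record bindings instead of applying them. All arguments
of atoms are then variables, which we call \emph{cells}. A cell is bound at
most once, to a \emph{content} $f(z_1,\ldots,z_i)$ whose arguments are cells.
Until then it is an output of exactly one atom. If a head output is a
variable, the corresponding cell is handed on to a body atom. The terms
$\ol a$ are represented by \emph{input cells}, which are bound from the start.

\subsection{Languages}

A binary word $x=x_1\cdots x_n$ is represented by the term
$\langle x\rangle=t_1$, where $t_i=\pr{bit}_{x_i}(t_{2i},t_{2i+1})$ for
$i\le n$ and $t_i=\pr{nil}$ otherwise. This term has depth $\Theta(\log n)$,
and its positions correspond to indices written in binary. A program
\emph{decides} a language if it computes the right answer, $\pr{yes}$ or
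$\pr{no}$, from each $\langle x\rangle$.

Turing machines read their input by writing an index, or a position in a
term, on a work tape. The classes $\mathrm{ATIME}$ and $\mathrm{DSPACE}$ refer
to alternating time \cite{CKS81} and deterministic space, up to constant
factors. The class $\mathrm{ATIME}(\log n)$ is uniform $\mathrm{NC}^1$
\cite{Ruz81}.

\section{Eliminating Feedback}\label{sec:elim}

We run many copies of a computation side by side. Each copy publishes a
\emph{trace}, that is, its proof tree together with its local variables.
Whenever a body atom needs a local variable as an input, it takes it from the
trace of the preceding copy. Data then flow only from left to right. The
first copies lack information and give up, while the later ones are correct.

The difficulty is that exponentially many copies may be needed, since a term
received from an earlier copy contains terms from still earlier ones. The
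copies must therefore advance simultaneously. We achieve this by letting each
copy publish a trace node \emph{before} it waits for the corresponding node
of its predecessor.

\subsection{The Transformation}

Let $P$ be a flat dataflow program and $\bot$ a new constant. Each predicate
$p$ is replaced by $p^*$, which has one more input and one more output. The
new input is not controlled.

For each clause $c$ of the form \eqref{eq:clause} we introduce a function
symbol $\hat c$ and a predicate $b_c$ controlled by its first argument. Let
$\ol x$ list the variables of $\ol s$, let $\ol y'$ be a fresh copy of
$\ol y$, and let $\ol u_i'$ be $\ol u_i$ with $\ol y$ replaced by $\ol y'$.
With $\ol L=L_1,\ldots,L_m$ and $\ol M=M_1,\ldots,M_m$, the program $P^*$
contains
\begin{align}
p^*(L,\ol s;\ \ol t,\hat c(\ol y,\ol M))&\la b_c(L,\ol x;\ \ol y,\ol M).
   \label{eq:call}\\
b_c(\hat c(\ol y',\ol L),\ol x;\ \ol y,\ol M)&\la
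   q_1^*(L_1,\ol u_1';\ol y_1,M_1),\ldots,q_m^*(L_m,\ol u_m';\ol y_m,M_m).
   \label{eq:cont}
\end{align}
It also contains the \emph{abort clauses}
\[
b_c(\bot,\ol x;\ \bot,\ldots,\bot).\qquad\qquad
p^*(L,\ol s';\ \bot,\ldots,\bot).
\]
Here $\ol s'$ ranges, up to renaming, over the patterns of the form required
by (D1) whose symbols are $\bot$ or belong to the signature of $P$, and which
contain at least one $\bot$.

Finally, let $p$ be the main predicate and $d$ a constant to be chosen. We
add
\begin{align}
p^\sharp(K,\ol x;\ol z)&\la \pr{chain}(K,\bot,\ol x;\ \ol z,M).\notag\\
\pr{chain}(0,L,\ol x;\ \ol z,M)&\la p^*(L,\ol x;\ \ol z,M).\notag\\
\pr{chain}(\pr s(K),L_0,\ol x;\ \ol z_d,L_d)&\la B_1,\ldots,B_d,
   \label{eq:chain}
\end{align}
where $B_i=\pr{chain}(K,L_{i-1},\ol x;\ \ol z_i,L_i)$.

\begin{example}
Bird's program \cite{Bir84} replaces the leaves of a tree by their minimum in
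one traversal. Its main clause
$\pr{repmin}(T;R)\la\pr{walk}(T,V;R,V)$ is circular. In this case
\eqref{eq:cont} reads
\[
b_c(\hat c(R',V',L_1),T;\ R,V,M_1)\la \pr{walk}^*(L_1,T,V';\ R,V,M_1),
\]
so each traversal uses the minimum $V'$ found by the preceding one.
\end{example}

\begin{lemma}\label{lem:syntax}
$P^*$ is a simply-moded, quasi recurrent dataflow program. All its clauses
except \eqref{eq:chain} are input-recursive.
\end{lemma}
\begin{proof}
The single-producer condition, (D1) and (D2) hold by inspection. Outside
\eqref{eq:chain}, every variable in a body input comes from the head inputs.
In \eqref{eq:chain}, the variable $L_i$ is produced to the left of its use.
Give an atom with first argument $t$ the level $2\,\TS(t)+1$ if its predicate
has the form $q^*$, and $2\,\TS(t)$ otherwise. The level decreases in every
instance of \eqref{eq:call}, \eqref{eq:cont} and \eqref{eq:chain}, and no
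other clause has a recursive body atom.
\end{proof}

\subsection{Correctness and Timing}

Fix a successful derivation $\delta$ of $p(\ol a;\ol z)$ in $P$. Let
$\tau(z)$ be the round in which $\delta$ binds the cell $z$, with
$\tau(z)=0$ for input cells.

Run $p^\sharp(\overline T,\ol a;\ol z)$ greedily. After $T+2$ rounds the
query consists of $N=d^T$ atoms with predicate $p^*$. They start the copies
$1,\ldots,N$, and we count rounds afresh from this point. We name the cells
of the copies as follows.
\begin{itemize}
\item The cell $z^j$ is the \emph{version} of $z$ in copy $j$. The versions
of $\ol z$ exist from the start. Any other version is created when copy $j$
uses \eqref{eq:call} to imitate the step which created $z$. An input cell is
its own only version.
\item The cell $\tr_\nu^j$ is the trace of the step $\nu$ in copy $j$. For
the root $\nu$, the cell $\tr_\nu^0$ has content $\bot$.
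\end{itemize}
Some of these cells may never be created.

\begin{lemma}[Shape]\label{lem:shape}
Throughout the execution the following hold.
\begin{itemize}
\item[(i)] Each atom belongs to a pair $(\nu,j)$ and has first argument
$\tr_\nu^{j-1}$. It is of one of two kinds.

The \emph{call} of $(\nu,j)$ imitates the atom selected at $\nu$. Its other
inputs are versions of that atom's inputs. Its outputs are the $j$-th
versions of that atom's outputs, and $\tr_\nu^j$.

The \emph{continuation} of $(\nu,j)$ has predicate $b_{c_\nu}$. Its other
inputs are versions of the cells $\ol x$ of $\nu$. Its outputs are the $j$-th
versions $\ol y^j$ of the cells $\ol y$ of $\nu$, and the traces
$\tr_{\nu_1}^j,\ldots,\tr_{\nu_m}^j$ of the children of $\nu$.
\item[(ii)] If $z$ has content $f(z_1,\ldots,z_i)$ in $\delta$, then a bound
version of $z$ has content $\bot$, or $f$ applied to versions of
$z_1,\ldots,z_i$.
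\item[(iii)] A bound cell $\tr_\nu^j$ has content $\bot$ or
$\hat c_\nu(\ol y^j,\tr_{\nu_1}^j,\ldots,\tr_{\nu_m}^j)$.
\end{itemize}
Moreover, every ready atom has a matching clause.
\end{lemma}
\begin{proof}
We use induction on the steps. A ready atom with $\bot$ in a controlled
argument matches an abort clause, which preserves the three properties.

Any other ready call of $(\nu,j)$ has, by (ii), the same controlled symbols
as the atom selected at $\nu$. It therefore matches \eqref{eq:call} for
$c_\nu$, and $\ol x$ receives versions of the original cells. This step
creates the continuation and makes bindings of the forms (ii) and (iii).

Any other ready continuation matches \eqref{eq:cont}, by (iii). Then $\ol y'$
receives $\ol y^{j-1}$ and $L_i$ receives $\tr_{\nu_i}^{j-1}$, so the body
consists of the calls of the pairs $(\nu_i,j)$.
\end{proof}

We shall use the following consequence of (i) twice.
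\begin{itemize}
\item[$(*)$] Let $z$ be bound by the step $\nu$ of $\delta$. While $z^j$
exists and is unbound, it is an output of the call of $(\nu,j)$, or of an
atom of $(\mu,j)$ for a proper ancestor $\mu$ of $\nu$. It receives $\bot$
only if one of these atoms aborts. The same holds for $\tr_\nu^j$, for every
step $\nu$ and every $j\ge1$.
\end{itemize}

\begin{lemma}[Timing]\label{lem:timing}
The call of $(\nu,j)$, if it is ever created, is resolved by round
$2r(\nu)-1$. Its continuation, if it is ever created, is resolved by round
$2r(\nu)$.
\end{lemma}
\begin{proof}
We use induction on $r=r(\nu)$, for all $j$ at once. The call exists from the
start or is created by the continuation of the parent, so it is present after
round $2r-2$. Its controlled arguments are versions of cells $z$ with
$\tau(z)<r$. By $(*)$ and the inductive hypothesis, they are bound after
round $2r-2$. Hence the call is resolved by round $2r-1$.

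The same holds in copy $j-1$ if $j>1$. So by $(*)$ the cell $\tr_\nu^{j-1}$
is bound after round $2r-1$; for $j=1$ it is bound from the start. The
continuation waits for nothing else, and is resolved by round $2r$.
\end{proof}

Say that an atom or a version in copy $j$ has \emph{lag at most $\lambda$} if
every version $z^i$ of a non-input cell among its inputs, or in its content,
satisfies $i\ge j-\lambda$.

\begin{lemma}[Lag]\label{lem:lag}
\mbox{}
\begin{itemize}
\item[(i)] The call of $(\nu,j)$ has lag at most $2^{r(\nu)-1}$, and $z^j$
has lag at most $2^{\tau(z)}$.
\item[(ii)] If $2^{r(\nu)+1}\le j\le N$, then both atoms of $(\nu,j)$ are
created and neither aborts. If $2^{\tau(z)+1}\le j\le N$, then $z^j$ does not
have content $\bot$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts are proved by induction on $r=r(\nu)$, where $z$ is bound by
$\nu$.

(i) The inputs of the root, apart from the trace, are input cells. For any
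other step, the bound on the call is established when its parent is treated.
Each cell received by $\ol x$ is an input of the call, or occurs in the
content of a controlled input. The original of that controlled input was
bound before round $r$. The lag of $\ol x$ is therefore at most
$2^{r-1}+2^{r-1}=2^r$. The versions bound by the call use only $\ol x$ and
$\ol y^j$, and the calls of the children use only $\ol x$ and $\ol y^{j-1}$.
All of them have lag at most $2^r$. This suffices, since the children have
rounds at least $r+1$.

(ii) Let $i\in\{j-1,j\}$. Since $i\ge 2^r$, the call of $(\nu,i)$ is created,
by the inductive hypothesis or because $\nu$ is the root. By (i), each of its
controlled arguments is an input cell or a version $v^{i'}$ with $\tau(v)<r$
and
\[
i'\ \ge\ 2^{r+1}-1-2^{r-1}\ \ge\ 2^r .
\]
By the inductive hypothesis none of them is $\bot$, so neither call aborts.
In particular $\tr_\nu^{j-1}$ is not $\bot$, and the continuation of
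$(\nu,j)$ does not abort. The claim on $z^j$ follows from $(*)$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}[Feedback Elimination]\label{thm:elim}
From a dataflow program and a predicate $p$ one can construct a simply-moded,
quasi recurrent dataflow program with a predicate $p^\sharp$ such that the
following holds. Whenever $p$ computes $\ol b$ from $\ol a$ in $T$ rounds,
$p^\sharp$ computes $\ol b$ from $\overline T,\ol a$ in $O(T)$ rounds and
$2^{O(T)}$ steps. The constants depend only on the program.
\end{theorem}
\begin{proof}
Flatten the program and form $P^*$, which has the required form by
Lemma~\ref{lem:syntax}. The flattened derivation $\delta$ has at most $2T$
rounds and at most $C^T$ non-input cells, for a constant integer $C\ge1$.
Choose $d=12C$, so that $N\ge(C^T+2)4^T$.

By Lemmas~\ref{lem:shape} and~\ref{lem:timing}, the greedy derivation
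succeeds within $T+2+4T$ rounds. Its answer is held by $\ol z^N$. Since
$\ol b$ is finite, a path of cells from $\ol z$ in $\delta$ repeats no cell.
It thus contains at most $C^T$ non-input cells. Follow the same path from
$\ol z^N$. By Lemma~\ref{lem:lag}(i), the versions met belong to copies of
index at least
\[
N-C^T4^T\ \ge\ 2^{2T+1}.
\]
By Lemma~\ref{lem:lag}(ii) none of them is $\bot$, so by
Lemma~\ref{lem:shape}(ii) they carry the original symbols. Hence the answer
is $\ol b$. The bound on the steps is Remark~\ref{rem:greedy}(i).
\end{proof}

\subsection{Input-Recursive Programs}

For simply-moded input-recursive programs, quasi recurrency is also necessary
for termination \cite{BER02}. Our transformation misses this class by one
clause, and that cannot be avoided.

\begin{proposition}
Some dataflow program computes $\overline{2^k}$ from $\overline k,0$ in $k+1$
rounds. Every simply-moded input-recursive dataflow program which computes
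$\overline{2^k}$ from terms of depth $O(k)$ needs $2^{\Omega(k)}$ rounds.
\end{proposition}
\begin{proof}
For the first claim take
\[
\pr{pow}(0,X;\pr s(X)).\qquad
\pr{pow}(\pr s(K),X;Z)\la\pr{pow}(K,X;Y),\ \pr{pow}(K,Y;Z).
\]
For the second, let $\alpha$ bound the depth of the terms in the program and
$m$ the length of its bodies. Consider proof trees of height at most $h$
whose root predicate depends on at most $i$ predicates, itself included. We
find a bound $\Delta_i(h)\ge0$ on the amount by which the depth of their
outputs exceeds that of their inputs.

The inputs of a recursive body atom are at most $\alpha$ deeper than those of
the head. Reading the body from left to right, each other atom raises the
largest depth seen so far by at most $\alpha+\Delta_{i-1}(h)$. We may
therefore take $\Delta_0(h)=\Delta_i(0)=0$ and
\[
\Delta_i(h)=\Delta_i(h-1)+m(\alpha+\Delta_{i-1}(h))+2\alpha .
\]
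Thus $\Delta_i(h)=O(h^i)$. The claim follows because the height of a proof
tree is at most the number of rounds.
\end{proof}

\section{Characterizing Parallel Time}\label{sec:ppm}

We now identify the languages which these programs decide. We also remove the
exponential number of steps, by applying Theorem~\ref{thm:elim} to short
phases of a computation.

\subsection{Simulating Space}

We use three elementary constructions. A dataflow program can simulate $\ell$
moves of a Turing machine in $O(\ell)$ ground rounds, keeping each tape as
two lists. It can follow a position of length $\ell$ in a term in $O(\ell)$
rounds. It can also unfold a complete tree of calls of depth $\ell$ in
$O(\ell)$ rounds, giving each leaf its address and collecting the outputs of
the leaves in a term. A circular program can hand this term to every leaf.

The next lemma is the pointer-jumping argument of Cook and Dymond
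\cite{CD93}, in the form that we need.

\begin{lemma}\label{lem:space}
Let $F(\ell,a)$ be a partial function whose values are ground terms of depth
$O(\ell)$. Suppose that a deterministic Turing machine, given $\ell\ge1$, a
position $\pi$ of length $O(\ell)$ and access to the term $a$, finds in space
$O(\ell)$ the symbol of $F(\ell,a)$ at $\pi$, or reports that there is none.
Then a dataflow program computes $F(\ell,a)$ from $\overline\ell,a$ in
$O(\ell)$ rounds.
\end{lemma}
\begin{proof}
Encode the configurations by bit strings of length $e=O(\ell)$. Let $S$ be
the successor map. It fixes halting configurations and all strings without a
successor of this length. For every string $v$ and every $i\le e$ we build a
cell
\[
z_i(v)=\pr{jump}\bigl(v,\ z_i(S^{2^i}(v)),\ z_{i+1}(v)\bigr),
\]
where $z_{e+1}(v)$ is a constant.

Unfold a tree with a leaf for each $v$, and let it collect the cells
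$z_0(v)$. The leaf $v$ binds $z_0(v)$ at once. It then fills in the second
argument by computing $S(v)$ and looking it up in the tree. This takes
$O(\ell)$ rounds.

The second argument of $z_{i+1}(v)$ is found from $z_i(v)$ by taking the
second argument twice and then the third argument. The cell so found need not
be bound yet. Hence each further level takes $O(1)$ rounds.

If the machine halts from $v$, then $z_e(v)$ leads to its final
configuration. A second tree of calls, with a node for each position $\pi$ up
to the depth bound, looks up all the output symbols in parallel and assembles
them.
\end{proof}

\subsection{Pointer Machines}

\begin{definition}[Pointer Machine]
A \emph{pointer machine} has a finite set of states and constants
$\kappa,\rho$. A configuration is a finite set of \emph{units}, each with a
state and $\kappa$ \emph{links} to units.

At each instant, every unit reads the states at the ends of the paths of at
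most $\rho$ links which start from it. These states determine its new state
and links, and the states and links of up to $\kappa$ new units, its
\emph{offspring}. Each link is specified as the end of such a path, or as the
$i$-th offspring which that end creates at this instant. Only offspring which
are in fact created may be named.

Initially there is a unit for each node of $\langle x\rangle$, holding its
symbol and linked to its arguments, and a \emph{main} unit linked to the
root. Spare links are loops. The machine halts when the main unit enters one
of the permanent states $\pr{yes}$ and $\pr{no}$.
\end{definition}

This is the parallel pointer machine of \cite{CD93}, with an arbitrary
constant radius and number of offspring.

\begin{theorem}\label{thm:ppm}
For every language and every integer $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] A dataflow program decides it in $O(\log^k n)$ rounds.
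\item[(ii)] A pointer machine decides it in time $O(\log^k n)$.
\item[(iii)] A simply-moded, quasi recurrent dataflow program decides it in
$O(\log^k n)$ rounds.
\end{itemize}
They remain equivalent if we also require $n^{O(1)}$ steps in (i) and (iii),
and $n^{O(1)}$ units in (ii).
\end{theorem}
\begin{proof}
Clearly (iii) implies (i).

\emph{(i) implies (ii).} Flatten the program and use the greedy schedule.
Take a unit for each atom and each cell. An atom is linked to its arguments,
and a bound cell to the cells in its content. An unbound cell is linked to
the atom which has it as an output, and remembers which output it is.

A ready atom determines its clause, creates the body atoms and the fresh
cells as its offspring, and becomes inert. Each of its output cells sees the
same information within distance three. That cell either takes its content or
moves its link to the appropriate body atom. Thus one round takes one
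instant, and $W$ steps need $O(n+W)$ units. The main unit creates the query
and watches its output cell.

\emph{(ii) implies (iii).} Choose $\ell$ so that the machine has at most
$2^\ell$ units until it halts. We take $\ell=\Theta(\log n)$ in the
polynomial case and $\ell=\Theta(\log^k n)$ otherwise. Represent a
configuration by a \emph{table}, that is, a complete binary tree of height
$\ell$. Each leaf holds the state of a unit and the addresses of its links,
or is marked as a dummy. The main unit comes first.

We first describe a circular program which simulates $\ell$ instants. It
represents a unit at a given instant by a record
\[
\pr{unit}(\mathit{state},\mathit{name},R_1,\ldots,R_\kappa,
          N_0,N_1,\ldots,N_\kappa).
\]
The $R_i$ are the records of the linked units at the same instant. The field
$N_0$ is the record of this unit at the next instant, and
$N_1,\ldots,N_\kappa$ are those of its offspring. The initial records are
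named by their addresses. They are collected in a tree, and their fields
$R_i$ are filled in by looking up addresses in that tree. This takes
$O(\ell)$ rounds.

Each record has a process, which holds a counter and produces
$N_0,\ldots,N_\kappa$. The process reads the states within distance $\rho$.
It binds each $N_i$ to a new record, whose name is the old one extended by
$i$, and starts the processes of these records. Missing offspring are dummies
linked to themselves. A new link is the field $N_0$, or the appropriate
$N_i$, of a record which has just been read. This field is only placed in the
new record, so the process does not wait for it. Hence all records of one
instant are complete $O(1)$ rounds after those of the previous instant.

After $\ell$ instants, each process binds its fields $N_i$ to a constant and
returns its state and the names of its links. These results are collected
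along the tree of calls. In $O(\ell)$ rounds we thus obtain a finite term of
depth $O(\ell)$ which describes the new configuration.

We turn this term back into a table by dropping the dummies and replacing
each name by its rank among the remaining names. If the main unit has halted,
we keep only that unit, with loops as links. Each symbol of the new table can
be found by counting, in space $O(\ell)$. So Lemma~\ref{lem:space} computes
it in $O(\ell)$ rounds. The same lemma computes the initial table from
$\langle x\rangle$.

Apply Theorem~\ref{thm:elim} to these three programs, with a time bound
$O(\ell)$, and rename their predicates apart. Each becomes simply-moded and
quasi recurrent, and takes $O(\ell)$ rounds and $2^{O(\ell)}$ steps. Repeat
the simulation and the conversion $O(\log^k n/\ell)$ times, by recursion on a
numeral, and then read the state of the main unit. All numerals needed are
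obtained from the leftmost branch of $\langle x\rangle$ by structurally
recursive unary multiplication, in $O(\log^k n)$ steps.

The resulting program is simply-moded and quasi recurrent, and takes
$O(\log^k n)$ rounds. If $\ell=O(\log n)$, it makes polynomially many steps.
\end{proof}

\section{Waiting for Ground Inputs}\label{sec:ground}

If an atom is selected only when its inputs are ground, no information enters
its subcomputation afterwards. We express this by a bound on the distance
which data can travel in the proof tree.

\subsection{Tracing a Symbol}

Fix a single-producer program, not necessarily deterministic, and a
derivation which computes $b$ from $\ol a$ in $T$ ground rounds. Let $\theta$
be the composition of its mgu's. We choose them so that they bind the output
variables of each selected atom to the outputs of the head. Add to the proof
tree a new root $\nu_0$, with round $0$ and clause
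$\pr{main}(;Z)\la p(\ol a;Z)$.

A \emph{token} is a triple $(\nu,u,\pi)$, where $u$ is a head output or a
body input of $c_\nu$, and $\pi$ is a position. It \emph{denotes} the subterm
of $u\theta$ at $\pi$, if there is one. To move the token, follow $\pi$ in
$u$. If no variable is met, the token \emph{stops}. Otherwise a variable $X$
is met, and a possibly empty suffix $\pi'$ of $\pi$ remains. There are three
kinds of move.
\begin{description}
\item[Up.] Suppose that $X$ occurs in the head inputs, first in the $i$-th
input at position $\pi''$. The token moves to the parent of $\nu$, to the
$i$-th input of the body atom resolved by $\nu$, with position $\pi''\pi'$.
\item[Down.] Suppose that $X$ is the $i$-th output of a body atom, which is
resolved by the child $\mu$. The token moves to $\mu$, to the $i$-th head
output, with position $\pi'$.
\item[Sideways.] In the same situation the token may instead stay at $\nu$
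and move to any input of that body atom, with any position.
\end{description}
In the last two cases we call $\mu$ the \emph{target} of the move. Up and
down moves preserve the denoted subterm.

\begin{lemma}[Tracing]\label{lem:token}
A token which starts at $(\nu_0,Z,\pi)$ makes at most $2T$ moves, and it can
always move unless it has stopped.
\end{lemma}
\begin{proof}
Call $(\nu,u,\pi)$ \emph{settled at $t$} if $r(\nu)\le t$ and $u$ is
instantiated to a ground term after round $t$. The initial token is settled
at $T$.

Consider a token settled at $t$ which meets $X$. A variable occurring neither
in the head inputs nor among the body outputs is never bound, so some move is
possible. A body output is unbound until its atom is resolved, so a target
$\mu$ satisfies $r(\mu)\le t$. A down move gives a token settled at $t$. An
up move out of a step $\mu$, or a sideways move with target $\mu$, gives a
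token settled at $r(\mu)-1<t$, because the inputs of $\mu$ were ground before
its round. In particular, a token settled at $t$ remains so.

Let $\mu$ be the target of a move and $\mu'$ the target of a later move. If
the token entered the subtree of $\mu$ and has not left it in between, then
$\mu'$ is a proper descendant of $\mu$, and $r(\mu')>r(\mu)$. Otherwise the
token has become settled at $r(\mu)-1$, and $r(\mu')<r(\mu)$. So the targets
have distinct rounds, and there are at most $T$ down and sideways moves.
There are no more up moves than down moves.
\end{proof}

\subsection{Alternating Time}

\begin{theorem}\label{thm:alt}
For every integer $k\ge1$, the languages decided by dataflow programs in
$O(\log^k n)$ ground rounds are exactly those of
$\mathrm{ATIME}(\log^k n)$.
\end{theorem}
\begin{proof}
Let a program decide a language in $T=O(\log^k n)$ ground rounds. An
alternating machine maintains a token, together with a claim that the denoted
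subterm has a certain principal symbol. One stack holds the position. Another
holds the clauses and body indices on the path from $\nu_0$ to the token. The
first claim is that $Z\theta$ has the symbol $\pr{yes}$.

Up moves are deterministic. On meeting a body output, the machine
existentially chooses a clause $c$ for that body atom. It then universally
chooses one of the following:
\begin{itemize}
\item a down move into $c$, keeping the claim;
\item a sideways move to the root of a controlled argument, claiming the
symbol which $c$ requires there.
\end{itemize}
When the token stops, the claim is checked against the clause or, at $\nu_0$,
against the input. The machine rejects if more than $2T$ moves are attempted.
Each move takes constant time, and the final check takes time $O(T)$.

Suppose that the first claim is true, and choose always the clause which the
derivation uses. Then all claims are true, and every branch accepts by
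Lemma~\ref{lem:token}. Suppose now that the current claim is false and that
the clauses on the stack are correct. If the chosen clause is correct, the
down move preserves this situation. If it is not, then by (D1) it differs
from the correct clause in a controlled argument, and a sideways move
preserves the situation. So some branch rejects, whatever the existential
choices are.

Conversely, take an alternating machine all of whose branches halt in time
$O(\log^k n)$. We may assume that it reads the input only at the end of a
branch: it can guess each symbol and verify it on a separate universal
branch. A dataflow program evaluates a configuration by computing its
successors in $O(1)$ steps, calling itself on all of them, and combining the
results. At the end of a branch it looks up a symbol of $\langle x\rangle$.
This takes $O(\log^k n)$ ground rounds.
\end{proof}

Write $\mathrm{Stream}_k$ for the class of Theorem~\ref{thm:ppm}, without the
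polynomial bounds, and $\mathrm{Ground}_k$ for that of Theorem~\ref{thm:alt}.

\begin{corollary}\label{cor:classes}
For every integer $k\ge1$,
\[
\mathrm{Ground}_k\subseteq\mathrm{DSPACE}(\log^k n)
\subseteq\mathrm{Stream}_k\subseteq\mathrm{Ground}_{2k}.
\]
In particular, $\mathrm{Ground}_1\neq\mathrm{Stream}_1$ unless logarithmic
space equals uniform $\mathrm{NC}^1$.
\end{corollary}
\begin{proof}
The first inclusion is $\mathrm{ATIME}(T)\subseteq\mathrm{DSPACE}(T)$
\cite{CKS81}, and the second follows from Lemma~\ref{lem:space}.

For the third, take a pointer machine with time $T=O(\log^k n)$. Name each
unit by the initial unit from which it descends, followed by one digit per
instant, as in the proof of Theorem~\ref{thm:ppm}. Names have $O(T)$ bits. To
verify the state and links of a unit, an alternating machine guesses those of
the boundedly many units which determine them at the previous instant. It
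checks the transition and universally verifies one of the guesses. At instant
$0$ it consults the input. This takes time $O(T^2)$, and
Theorem~\ref{thm:alt} applies.
\end{proof}

\section{An Unconditional Separation}\label{sec:sep}

The class $\mathrm{Stream}_1$ is contained in polynomial time. Proving it
different from $\mathrm{Ground}_1$ would therefore separate $\mathrm{NC}^1$
from $\mathrm P$. We can nevertheless separate the two policies, by
considering answers which are terms and by taking the number of steps into
account.

\subsection{The Program \texttt{MIX}}

Let $V=(\mathbb Z/2^k\mathbb Z)^2$ and $n=|V|=4^k$. Let $g_1$ be the
identity, and let $g_2,\ldots,g_9$ send $(x,y)$ to
\[
(x\pm2y,\,y),\quad (x\pm(2y+1),\,y),\quad
(x,\,y\pm2x),\quad (x,\,y\pm(2x+1)).
\]
The last eight maps define an undirected $8$-regular graph on $V$. Its second
largest eigenvalue is at most $5\sqrt2$ (\cite{GG81}; see
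\cite[Theorem~8.2]{HLW06}). Consider the walk which applies a uniformly
random $g_j$ at each step. Its matrix is symmetric, and its eigenvalues other
than the largest lie in $[-7/9,(1+5\sqrt2)/9]\subset(-0.9,\,0.9)$. So if $v$
is uniform and $v'$ is reached from $v$ in $\ell$ steps, then for all
$S,S'\subseteq V$,
\begin{equation}\label{eq:mixing}
\Pr[v\in S,\ v'\in S']\ \le\
\frac{|S||S'|}{n^2}+0.9^{\ell}\,\frac{\sqrt{|S||S'|}}{n}.
\end{equation}

An \emph{array} $A$ assigns a term to each $v\in V$. For $k=0$ we represent
it by $\pr{leaf}(A(0))$. For $k>0$ we represent it by
$\pr q(A_{00},A_{01},A_{10},A_{11})$, abbreviated $\pr q(A_e)_e$, where
$A_e(v)=A(e+2v)$ for $e\in\{0,1\}^2$.

Let $E_0(v)$ be the list of the binary digits of $v$. With a new function
symbol $f$, put
\[
E_i(v)=f\bigl(E_{i-1}(g_1v),\ldots,E_{i-1}(g_9v)\bigr).
\]
Since $g_1$ is the identity, the terms $E_i(v)$ are pairwise distinct. Our
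task is to compute the array $E_h$ from $\overline h$ and $E_0$. It asks for
$h$ sweeps over an array, with $f$ standing for an arbitrary operation. For
$h=k$ the answer has depth $O(\log n)$, so its depth alone does not force a
slow computation.

The maps $g_j$ can be applied to an array from the root downwards. Let
$\Gamma$ consist of the identity and the maps $(x+2\sigma y+c,\,y)$ and
$(x,\,y+2\sigma x+c)$, for $\sigma=\pm1$ and integers $|c|\le2$. For
$g\in\Gamma$ and $e=(e_1,e_2)\in\{0,1\}^2$ there are $g[e]\in\{0,1\}^2$ and
$g/e\in\Gamma$ with
\[
g(e+2v)=g[e]+2\,(g/e)(v).
\]
Indeed, for a map of the first form, $g[e]=((e_1+c)\bmod 2,\ e_2)$, and $g/e$
is obtained by replacing $c$ with
$\sigma e_2+\lfloor(e_1+c)/2\rfloor\in[-2,2]$. The second form is symmetric.

The program \texttt{MIX} is as follows. Here $g$ ranges over $\Gamma$, and a
body atom indexed by $e$ or $j$ stands for four or nine atoms, respectively.
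\[
\begin{array}{l}
\pr{perm}_g(\pr{leaf}(X);\ \pr{leaf}(X)).\\
\pr{perm}_g(\pr q(A_e)_e;\ \pr q(B_e)_e)\la
   \bigl(\pr{perm}_{g/e}(A_{g[e]};B_e)\bigr)_e.\\[2mm]
\pr{zip}(\pr{leaf}(X_1),\ldots,\pr{leaf}(X_9);\
   \pr{leaf}(f(X_1,\ldots,X_9))).\\
\pr{zip}(\pr q(A^1_e)_e,\ldots,\pr q(A^9_e)_e;\ \pr q(B_e)_e)\la
   \bigl(\pr{zip}(A^1_e,\ldots,A^9_e;B_e)\bigr)_e.\\[2mm]
\pr{mix}(0,A;B)\la\pr{perm}_{g_1}(A;B).\\
\pr{mix}(\pr s(H),A;B)\la\pr{mix}(H,A;C),\
   \bigl(\pr{perm}_{g_j}(C;C_j)\bigr)_j,\ \pr{zip}(C_1,\ldots,C_9;B).
\end{array}
\]
This is a simply-moded, input-recursive dataflow program. It is quasi
recurrent with respect to the size of the first argument.

\subsection{The Lower Bound}

\begin{theorem}[Separation]\label{thm:sep}
Let $h\ge k\ge1$ and $n=4^k$.
\begin{itemize}
\item[(i)] \texttt{MIX} computes $E_h$ from $\overline h,E_0$ in $O(h)$
rounds and $O(hn)$ steps. It also does so in $O(h\log n)$ ground rounds and
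$O(hn)$ steps.
\item[(ii)] For every single-producer program there is an $\varepsilon>0$,
independent of $h$ and $k$, with the following property. If the program
computes $E_h$ from $\overline h,E_0$ in $T$ ground rounds and $whn$ steps,
where $w\ge2$, then
\[
T\ \ge\ \varepsilon\,\frac{h\log n}{\log w}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) By induction on $k$, the predicate $\pr{perm}_g$ maps $A$ to
$v\mapsto A(gv)$. Hence the answer is $E_h$. After $h+1$ rounds the query is
a pipeline of $2h+1$ stages, each of which makes $O(n)$ steps. The $i$-th
stage produces level $j$ of its arrays, $0\le j\le k$, within $i+j$ further
rounds. With ground rounds, each stage takes $k+1$ rounds.

(ii) Let $\alpha$ bound the number of symbols in a clause, and let $m\ge2$
bound the length of a body. Say that a step $\nu\ne\nu_0$ \emph{builds} a
term if that term is $u\theta$ for a non-variable subterm $u$ of $c_\nu$. A
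step builds at most $\alpha$ terms, but a term may be built by many steps.

\emph{A random token.} Choose $v_h\in V$ and
$j_h,\ldots,j_1\in\{1,\ldots,9\}$ uniformly and independently, and put
$v_{i-1}=g_{j_i}v_i$. Each $v_i$ is uniform. Let $\pi_i$ be the position in
the answer which leads to the entry $E_h(v_h)$ and continues with
$j_h,\ldots,j_{i+1}$. The subterm there is $E_i(v_i)$.

For $1\le i\le h$, start a token at $(\nu_0,Z,\pi_i)$ and use only up and
down moves. It stops at an occurrence of $f$. Since the input contains no
$f$, this happens at a step $\beta_i$ which builds $E_i(v_i)$. A token whose
position extends $\pi_i$ makes the same moves up to that moment. Therefore
the token for $\pi_1$ visits $\beta_h,\ldots,\beta_1$ in this order. By
Lemma~\ref{lem:token}, it walks along at most $2T$ edges of the proof tree.

At most $\alpha$ of these $h$ visits can occur without a move in between, so
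$h\le\alpha(2T+1)\le3\alpha T$. This proves the claim when
$\log w>\gamma k$, for any fixed $\gamma>0$. We may thus assume
$1\le\log w\le\gamma k$. Put
\[
\ell=\left\lceil\frac{\log(8\alpha w)}{\log(10/9)}\right\rceil=O(\log w),
\qquad D=\left\lfloor\frac{k}{\log m}\right\rfloor .
\]
If $\gamma$ is small enough in terms of $\alpha$ and $m$, then
\[
\ell\le h/2,\qquad D\ge1,\qquad 8\alpha^2w\le 2^k=\sqrt n .
\]

\emph{Cutting the proof tree.} Choose a residue modulo $D$, and cut all edges
whose lower end has a depth with that residue. The tree falls into
\emph{clusters} of at most $m^D\le\sqrt n$ steps. Each edge is cut for
exactly one residue. We can therefore fix a residue for which the expected
number of moves of the token across cut edges is at most $2T/D$.

\emph{The token must often change cluster.} For a cluster $C$ and
$1\le i\le h$, let $S_i(C)$ be the set of those $v$ for which a step in $C$
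builds $E_i(v)$. As these terms are distinct,
\[
|S_i(C)|\le\alpha\sqrt n,\qquad\sum_{i,C}|S_i(C)|\le\alpha whn .
\]
Let $\ell<i\le h$. If $\beta_i$ and $\beta_{i-\ell}$ both lie in $C$, then
$v_i\in S_i(C)$ and $v_{i-\ell}\in S_{i-\ell}(C)$. By \eqref{eq:mixing}, this
has probability at most
\[
\Bigl(\frac{\alpha}{\sqrt n}+0.9^{\ell}\Bigr)
\frac{|S_i(C)|+|S_{i-\ell}(C)|}{2n}.
\]
Sum over $i$ and $C$. The expected number of indices $i$ for which $\beta_i$
and $\beta_{i-\ell}$ share a cluster is at most
\[
\Bigl(\frac{\alpha}{\sqrt n}+0.9^{\ell}\Bigr)\alpha wh\ \le\ \frac h4 .
\]
So the expected number of indices for which they lie in different clusters is
at least $h-\ell-h/4\ge h/4$. For each such index, the token crosses a cut
edge between its visits to $\beta_i$ and $\beta_{i-\ell}$. One crossing
serves at most $\ell$ indices. Hence $2T/D\ge h/(4\ell)$, that is,
\[
T\ \ge\ \frac{hD}{8\ell}\ =\ \Omega\Bigl(\frac{h\log n}{\log w}\Bigr).
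\]
\end{proof}

For $h=k$, the task takes $O(\log n)$ rounds and $O(n\log n)$ steps. With
$O(n\log n)$ steps, the best single-producer program needs
$\Theta(\log^2 n)$ ground rounds. To reach $O(\log n)$ ground rounds it needs
$n^{1+\Omega(1)}$ steps.

\section{Conclusion and Related Works}\label{sec:concl}

Among dataflow programs, the conditions under which Bossi, Etalle and Rossi
\cite{BER02} prove termination cost only a constant factor in parallel time,
once a time bound is supplied. Waiting for ground inputs can cost a
logarithmic factor which no work-preserving rewriting into a single-producer
program recovers.

These results concern successful derivations, and say nothing about search.
We have preserved polynomial work for decision problems only, and we do not
know the least overhead in work with which feedback can be eliminated. The
lower bound does not cover programs in which a variable has several possible
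producers. For decision problems the separation remains conditional.

Input-consuming derivations were introduced in \cite{Sma99}. Their semantics,
their termination and their relation to delay declarations are studied in
\cite{BER02,BERS01}. These papers give parallelism as a motivation, but do
not measure it.

The work closest to Section~\ref{sec:sep} is that of Blelloch and Reid-Miller
\cite{BR99}. They use futures to reduce the parallel time of several tree
algorithms by a logarithmic factor. Dinh, Simhadri and Tang \cite{DST16}
obtain improvements by adding dataflow dependencies to nested parallelism.
These results compare particular algorithms. Salamon and Galpin \cite{SG09}
study the slowdown caused by making a given task graph series-parallel.
Theorem~\ref{thm:sep} instead bounds all single-producer programs for a
function, and allows recomputation. We know of no earlier bound of this kind.
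Cutting at depths in a fixed residue class is a standard device; see
\cite{KPR93}.

Shapiro \cite{Sha84} related logic programs to alternating machines, and the
second half of the proof of Theorem~\ref{thm:alt} follows the same idea.
Blelloch and Greiner \cite{BG95,GB99} relate strict and speculative
functional evaluation to parallel random access machines. Their simulations
have non-constant overhead, whereas the distinction between
Theorems~\ref{thm:ppm} and~\ref{thm:alt} is visible only with simulations
which are accurate up to constant factors. Our token is in the spirit of the
geometry of interaction \cite{Mac95}. Pointer machines, their simulation of
space, and the quadratic bound in the other direction go back to Cook and
Dymond \cite{CD93}.

Finally, solving circular equations by iteration from $\bot$ is classical,
both for networks \cite{Kah74} and for attribute grammars \cite{Far86}. What
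Theorem~\ref{thm:elim} adds is that all the iterations can run together, at a
constant fraction of the original speed, in a network which grows and
reconnects itself during the computation.

\end{document}
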